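\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{Compressive Reweighted Amplitude Flow:\\
A Short Proof via Weighted Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive reweighted amplitude flow (CRAF) was introduced by Zhang, Wang,
Giannakis, and Chen to recover a signal in $\mathbb{R}^n$ with $k$ nonzero
blocks of length $B$ from $m$ Gaussian magnitudes. This paper gives a short,
self-contained proof of its linear convergence. The initialization matrix is a
sample covariance with bounded weights, and the reweighted gradient is exactly
such a matrix applied to the current error. One elementary lemma therefore
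controls both stages. The proof also covers the default parameters of CRAF,
for which the original bound gives no contraction. The original sample size
$m\ge Ck^2B\log(mn)$ is shown to suffice whenever $kB\ge\log\log n$ or
$m\ge\log^2n$. Outside this range the original statement can fail, and it is
proved under the additional condition $m\ge Ck\log m\log(mn)$, whose order is
shown to be necessary.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, block sparsity, hard thresholding, weighted sample covariance.
\end{IEEEkeywords}

\section{Introduction}

In phase retrieval, a signal must be found from the magnitudes of its linear
measurements. For Gaussian measurements, this can be done by computing a
spectral estimate and refining it with gradient steps, as in Wirtinger flow
\cite{wf} and the truncated and reweighted amplitude flows \cite{taf,raf}.
Sparse signals need fewer measurements if the support is estimated first and
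the iterates are kept sparse \cite{clm,sparta,jh}. CRAF \cite{craf} follows
this pattern for block-sparse signals, with signed weights in the spectral step
and iterate-dependent weights in the gradient.

The main theorem of \cite{craf} asserts linear convergence of CRAF. Its proof
rests on three separate analyses. The spectral step extends a five-event
argument of Duchi and Ruan \cite{dr}. Support recovery is imported from Jagatap
and Hegde \cite{jh}. The gradient step is split into three terms, the last of
which needs Soltanolkotabi's uniform bound on sign errors \cite{sol}. Later
work has reorganized the analysis of the \emph{unweighted} gradient. Hand,
Leong, and Voroninski \cite{hlv} treat unstructured signals through
concentration of a non-Lipschitz matrix-valued function. Chen and Maleki
\cite{cm} reduce convergence of hard thresholding to a restricted approximate
invertibility condition, which they verify for sparse amplitude flow. These are
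the closest later analyses known to us, and neither concerns the weights or the
initialization of CRAF.

The present proof uses none of these results. Its tools are scalar tail bounds
and a $1/4$-net of the sphere. The main observation is that both the sign
errors and the reweighting can be absorbed into a single weight in $[-1,1]$ for
each sample. A weighted sample covariance changes little when its weights
change little on average (Lemma~\ref{le:cov}). This holds for all weights at
once because of a pointwise inequality, so neither iterates nor sign patterns
have to be covered or counted. The same lemma handles the spectral step.
Support recovery is proved directly, which also exposes a term missing from the
original sample size for extremely sparse signals.

Several ingredients are borrowed. Lemma~\ref{le:cov} is a version of the
stability property used in robust statistics \cite{dk,li,ip}. That property is
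obtained in \cite{li,ip} by a union bound over subsets of samples; the familiar
truncation argument for uniform integrability is used here instead. Enclosing a
random threshold between two fixed ones comes from \cite{dr}, and the
comparison of Rayleigh quotients is as in \cite{wf}. Conditioning on the
magnitudes to analyze marginals follows \cite{clm,sparta,jh}. The factor-two
inequality for hard thresholding is classical \cite{fr}; see also
\cite[Thm.~2.1]{cm}.

Section~\ref{sec:prob} fixes the model. Section~\ref{sec:alg} recalls the
algorithm and states the results, which are proved in Section~\ref{sec:proof}.
Section~\ref{sec:con} closes the paper. The Appendix states the textbook facts
that are used and verifies the counterexample.

As for notation, $\T$ denotes transposition, $[m]:=\{1,\ldots,m\}$,
$y_+:=\max\{y,0\}$, $\sgn(0):=0$, and $g$ is a standard normal variable.
Logarithms are natural. The positive constants $c,C$ may change from line to
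line and may depend on fixed parameters and tolerances, but not on $m,n,k,B$ or
the signal.

\section{Compressive Phase Retrieval}\label{sec:prob}

Partition $[n]$ into blocks $\mathcal{B}_1,\ldots,\mathcal{B}_{N_B}$ of length
$B$, and let $\mathcal{M}_B^k$ be the set of vectors with at most $k$ nonzero
blocks. The signal $\bm x\in\mathbb{R}^n$ is fixed and has $k$ nonzero blocks
$\bm x_b$, $b\in\mathcal{S}_B$, which are called \emph{active}. The data are
\[
\psi_i=|\bm a_i^\T\bm x|,\qquad
\bm a_i\sim\mathcal{N}(\bm 0,\bm I_n)\ \text{independent},\qquad i\in[m].
\]
They do not distinguish $\bm x$ from $-\bm x$, so errors are measured by
$\dist(\bm z,\bm x):=\min_\pm\|\bm z\pm\bm x\|_2$. Rescaling $\bm x$ rescales
all iterates below by the same factor. Hence $\|\bm x\|_2=1$ is assumed
throughout.

For $\bm\omega\in\mathbb{R}^m$ and a symmetric matrix $\bm X$, define
\[
\bm M(\bm\omega):=\frac1m\sum_{i=1}^m\omega_i\bm a_i\bm a_i^\T,\qquad
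\|\bm X\|_{(3k)}:=\max_{\bm u\in\mathcal{M}_B^{3k},\ \|\bm u\|_2=1}
|\bm u^\T\bm X\bm u| .
\]
The latter is the largest spectral norm of a principal submatrix on at most
$3k$ blocks. Thus
$|\bm u^\T\bm X\bm v|\le\|\bm X\|_{(3k)}\|\bm u\|_2\|\bm v\|_2$ whenever
$\bm u$ and $\bm v$ together occupy at most $3k$ blocks.

\section{Compressive Reweighted Amplitude Flow}\label{sec:alg}

Both stages of CRAF involve matrices $\bm M(\bm\omega)$ whose weights depend on
all of the data. The following lemma allows them to be replaced by reference
weights that are independent across samples.

\begin{lemma}\label{le:cov}
Fix $\epsilon\in(0,1)$ and measurable functions $f_i:[0,\infty)\to[-1,1]$, and
put $\omega_i^*:=f_i(\psi_i)$. There are $c,C>0$ depending only on $\epsilon$
such that, if $m\ge Ck(B+\log N_B)$, then with probability at least
$1-4e^{-cm}$,
\[
\|\bm M(\bm\omega)-\E\bm M(\bm\omega^*)\|_{(3k)}\le12\epsilon
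\quad\text{for all }\bm\omega\in[-1,1]^m
\text{ with }\|\bm\omega-\bm\omega^*\|_1\le\epsilon^2m .
\]
\end{lemma}

\begin{proof}
For each set of $\min\{3k,N_B\}$ blocks, take the net of Lemma~\ref{le:net} on
the unit sphere supported there. These nets have at most $N_B^{3k}9^{3kB}$
points in total. For such a point $\bm u$, let $X_i:=(\bm a_i^\T\bm u)^2$.
Since $(y-1/\epsilon)_+\le\epsilon y^2/4$ and $\E X_i^2=3$, the mean of
$(X_i-1/\epsilon)_+$ is below $\epsilon$. By Bernstein's inequality
(Lemma~\ref{le:tail}) and a union bound, with the stated probability all net
points satisfy
\[
\Big|\frac1m\sum_i\big(\omega_i^*X_i-\E[\omega_i^*X_i]\big)\Big|\le\epsilon,
\qquad
\frac1m\sum_i(X_i-1/\epsilon)_+\le2\epsilon .
\]
This event does not involve $\bm\omega$. For any $\bm\omega$ as in the
statement,
\[
|\omega_i-\omega_i^*|\,X_i\le
|\omega_i-\omega_i^*|/\epsilon+2(X_i-1/\epsilon)_+ ,
\]
and the right side averages to at most $5\epsilon$. Therefore
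$|\bm u^\T(\bm M(\bm\omega)-\E\bm M(\bm\omega^*))\bm u|\le6\epsilon$ at every
net point. Passing from the nets to the spheres costs a factor of two.
\end{proof}

\subsection{Sparse Spectral Initialization}

\subsubsection{Spectral initialization}
Fix $\lambda^-<0<\lambda^+$, and set
\[
\hat r^2:=\frac1m\sum_i\psi_i^2,\qquad
\mathcal{I}^-:=\{i:\psi_i^2\le\hat r^2/2\},\qquad
\mathcal{I}^+:=\{i:\psi_i^2\ge\hat r^2/2\}.
\]
These two sets partition $[m]$ almost surely. When sparsity is ignored, the
initial estimate is $\hat r\hat{\bm d}$, where
\begin{equation}\label{eq:init}
\hat{\bm d}\in\arg\max_{\|\bm u\|_2=1}\ \bm u^\T\Big(
\frac{\lambda^-}{|\mathcal{I}^-|}\sum_{i\in\mathcal{I}^-}\bm a_i\bm a_i^\T+
\frac{\lambda^+}{|\mathcal{I}^+|}\sum_{i\in\mathcal{I}^+}\bm a_i\bm a_i^\T
\Big)\bm u .
\end{equation}
The first result is \cite[Thm.~1]{craf}.

\begin{theorem}\label{th:init}
For every $\delta\in(0,1)$ there are $c_0,C_0>0$, depending only on $\delta$
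and $\lambda^\pm$, with the following property. For any fixed unit vector
$\bm x\in\mathbb{R}^n$ and $m\ge C_0n$, one has
$\dist(\hat r\hat{\bm d},\bm x)\le\delta$ with probability at least
$1-10e^{-c_0m}$.
\end{theorem}

\subsubsection{Support recovery}
To use sparsity, CRAF selects the set $\hat{\mathcal{S}}_B$ of the $k$ blocks
with the largest scores
\[
\zeta_b:=\sum_{j\in\mathcal{B}_b}\Big(\frac1m\sum_i\psi_i^2a_{i,j}^2\Big)^2 .
\]
It solves \eqref{eq:init} over vectors supported on these blocks, and sets
$\bm z^0:=\hat r\hat{\bm d}$. The hypotheses for this step are
\begin{align}
\min_{b\in\mathcal{S}_B}\|\bm x_b\|_2^2&\ge(\kappa/k)\|\bm x\|_2^2,
\label{eq:min}\\
m&\ge C_1k^2B\log(mn),\label{eq:m1}\\
m&\ge C_1k\log m\,\log(mn),\label{eq:m2}
\end{align}
where $\kappa\in(0,1]$ is any fixed constant. The first two are the hypotheses
of \cite{craf}. The third is discussed after Theorem~\ref{th:main}.

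\begin{lemma}\label{le:supp}
If \eqref{eq:min}--\eqref{eq:m2} hold with $C_1$ large enough in terms of
$\kappa$, then $\hat{\mathcal{S}}_B=\mathcal{S}_B$ with probability at least
$1-6/m$.
\end{lemma}

\subsection{Refinement via Reweighted Gradient Iterations}

Given $\tau_w\in(0,1]$ and $\beta_1,\ldots,\beta_m>0$, define
\[
w_i(\bm z):=\max\Big\{\tau_w,\
\frac{|\bm a_i^\T\bm z|}{|\bm a_i^\T\bm z|+\beta_i\psi_i}\Big\},\qquad
\nabla\ell_{\rm rw}(\bm z):=\frac1m\sum_iw_i(\bm z)
\big(\bm a_i^\T\bm z-\psi_i\,\sgn(\bm a_i^\T\bm z)\big)\bm a_i .
\]
Let $\mathcal{H}_k^B$ keep the $k$ blocks of largest norm and zero out the
others, so that it returns a nearest point of $\mathcal{M}_B^k$. CRAF iterates
\[
\bm z^{t+1}:=\mathcal{H}_k^B\big(\bm z^t-\mu\nabla\ell_{\rm rw}(\bm z^t)\big).
\]
At the solution the weights are deterministic. They and their average are
\[
w_i^*:=\max\{\tau_w,\,1/(1+\beta_i)\},\qquad
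\bar w:=\frac1m\sum_iw_i^*\in[\tau_w,1].
\]
The main result is \cite[Thm.~2]{craf}, with an explicit range of step sizes
and rates.

\begin{theorem}\label{th:main}
Fix $\delta_0\in(0,1)$, and let $\mu>0$ and $\rho$ satisfy
$2|1-\mu\bar w|<\rho<1$. There are $c_1,C_1>0$ such that, under
\eqref{eq:min}--\eqref{eq:m2}, the following holds with probability at least
$1-20e^{-c_1m}-6/m$. After replacing $\bm x$ by $-\bm x$ if necessary,
\begin{equation}\label{eq:main}
\|\bm z^t-\bm x\|_2\le\delta_0\rho^t\|\bm x\|_2,\qquad t=0,1,\ldots
\end{equation}
Condition \eqref{eq:m2} may be omitted if $kB\ge\log\log n$ or $m\ge\log^2n$.
The constants depend only on $\lambda^\pm,\kappa,\delta_0,\tau_w$, and the
margin $\rho-2|1-\mu\bar w|$.
\end{theorem}

Two comments are in order. First, the step size $\mu=1/\bar w$ is always
admissible and allows any $\rho\in(0,1)$. The defaults of \cite{craf} are
$\mu=1$, $\beta_i=0.6$, and $\tau_w=0.1$. They give $\bar w=5/8$, so any
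$\rho\in(3/4,1)$ is allowed. In contrast, the contraction factor derived in
\cite{craf} is at least
\[
2\sqrt2\max\{1-\mu\tau_w,\ \mu-1\}\ge2\sqrt2\,\frac{1-\tau_w}{1+\tau_w},
\]
which exceeds $2$ at $\tau_w=0.1$ for every step size.

Second, \cite{craf} states the theorem without \eqref{eq:m2} even when both
$kB<\log\log n$ and $m<\log^2n$. In that range a single large measurement can
dominate the scores. Extra logarithmic terms caused by heavy tails appear in
upper bounds for related screening rules \cite{xzw,xe}. The next result shows
that the one in \eqref{eq:m2} cannot be reduced in order.

\begin{proposition}\label{pr:lower}
Consider a sequence of instances with $n\to\infty$,
$\max_b\|\bm x_b\|_2^2\le2/k$, and
\[
k^2B\log(mn)\le m=o\big(k\log m\,\log(mn)\big).
\]
Then $\hat{\mathcal{S}}_B\cap\mathcal{S}_B=\emptyset$ with probability tending
to one. On this event $\bm z^0\perp\bm x$, so \eqref{eq:main} fails at $t=0$
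for both signs and every $\delta_0<1$.
\end{proposition}

For example, given any $C_1\ge1$ and $\kappa\in(0,1]$, take $k=2$, $B=1$,
$m=\lceil8C_1\log n\rceil$, and squared nonzero entries $\kappa/2$ and
$1-\kappa/2$. For large $n$, conditions \eqref{eq:min} and \eqref{eq:m1} hold,
but \eqref{eq:main} fails with probability tending to one. The proposition
concerns the bound \eqref{eq:main} only. It does not exclude recovery by later
iterates.

\section{Proofs}\label{sec:proof}

Theorem~\ref{th:init} and the contraction step of Theorem~\ref{th:main} are
proved in the same way: the actual weights are compared with reference weights,
and Lemma~\ref{le:cov} is applied. Lemma~\ref{le:supp} and
Theorem~\ref{th:main} are vacuous for $m\le6$, so $m>6$ is assumed in their
proofs. Write $L:=\log(mn)$.

\subsection{Proof of Theorem \ref{th:init}}

Multiplying $\lambda^\pm$ by a common positive number does not change
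$\hat{\bm d}$, so assume $|\lambda^\pm|\le1/4$. The matrix in \eqref{eq:init}
is $\bm M(\bm\omega)$ with $\omega_i:=\lambda^\pm m/|\mathcal{I}^\pm|$ for
$i\in\mathcal{I}^\pm$. With $p:=P(g^2\le1/2)=0.52\ldots$, take the reference
weights $\omega_i^*:=f(\psi_i)$, where
\[
f(y):=\begin{cases}\lambda^-/p,&y^2\le1/2,\\
\lambda^+/(1-p),&y^2>1/2.\end{cases}
\]

Let $\epsilon\in(0,1)$ and $\eta:=\epsilon^2/8$. The density of $g^2$ is below
$1$ on $[1/4,\infty)$, so both probabilities $P(g^2\le(1\pm\eta)/2)$ are within
$\eta/2$ of $p$. By Lemma~\ref{le:tail}, with probability at least
$1-6e^{-cm}$, one has $|\hat r^2-1|\le\eta$ and both sets
$\{i:\psi_i^2\le(1\pm\eta)/2\}$ have cardinality within $\eta m$ of $pm$.

Both $\mathcal{I}^-$ and $\{i:\psi_i^2\le1/2\}$ then lie between these two
sets, so they differ in at most $2\eta m$ indices. Also
$\big||\mathcal{I}^-|/m-p\big|\le\eta$. It follows that
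$|\mathcal{I}^\pm|\ge m/4$, that $|\omega_i|\le1$ for all $i$, and that
$|\omega_i-\omega_i^*|\le4\eta$ outside those $2\eta m$ indices. Hence
$\|\bm\omega-\bm\omega^*\|_1\le8\eta m=\epsilon^2m$. Lemma~\ref{le:cov} with
$k=N_B=1$ and $B=n$ gives
\[
\|\bm M(\bm\omega)-\E\bm M(\bm\omega^*)\|_2\le12\epsilon ,
\]
except on a further event of probability $4e^{-cm}$.

The components of $\bm a_i$ along and orthogonal to $\bm x$ are independent, so
\[
\E\bm M(\bm\omega^*)=\E[f(|g|)]\,\bm I+\gamma\,\bm x\bm x^\T,\qquad
\gamma:=\E\big[(f(|g|)-f(1))(g^2-1)\big].
\]
Here $\gamma>0$, since the integrand is positive when $g^2\le1/2$ and zero
otherwise. The inequality
$\hat{\bm d}^\T\bm M(\bm\omega)\hat{\bm d}\ge\bm x^\T\bm M(\bm\omega)\bm x$ now
yields $1-(\hat{\bm d}^\T\bm x)^2\le24\epsilon/\gamma$. Consequently,
\[
\dist(\hat r\hat{\bm d},\bm x)\le|\hat r-1|+
\sqrt{2-2|\hat{\bm d}^\T\bm x|}\le\eta+\sqrt{48\epsilon/\gamma},
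\]
which is at most $\delta$ for small enough $\epsilon$. \hfill$\square$

\subsection{Proof of Lemma \ref{le:supp}}

Put $\alpha:=\kappa/(4k)\le1/4$. For a unit vector $\bm u$, let
\[
D(\bm u):=\frac1m\sum_i\psi_i^2\big((\bm a_i^\T\bm u)^2-1\big).
\]
Write $D_j$ for its value at the $j$-th coordinate vector, and
$T_b:=\sum_{j\in\mathcal{B}_b}D_j$. Being a trace, $T_b$ can be computed in any
orthonormal basis of block $b$. Expanding the squares in $\zeta_b$ gives
\begin{equation}\label{eq:score}
\zeta_b-B\hat r^4=2\hat r^2T_b+\sum_{j\in\mathcal{B}_b}D_j^2 .
\end{equation}

Each of the bounds
\begin{equation}\label{eq:psi}
|\hat r^2-1|\le\alpha,\qquad \sum_i\psi_i^4\le13m,\qquad
\max_i\psi_i^2\le4\log m
\end{equation}
fails with probability at most $1/m$. The first follows from
Lemma~\ref{le:tail} and \eqref{eq:m1}. The second follows from Chebyshev's
inequality, as $g^4$ has mean $3$ and variance $96$. The third follows from
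$P(g^2>y)\le e^{-y/2}$.

Condition on magnitudes satisfying \eqref{eq:psi}. If $\bm u_1,\bm u_2,\ldots$
are fixed, orthonormal, and orthogonal to $\bm x$, the variables
$\bm a_i^\T\bm u_l$ remain independent standard normals. Apply
Lemma~\ref{le:tail} to their squares with coefficients $v_l\psi_i^2/m$. For
fixed $\bm v$ and $s>0$, with probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:cond}
\Big|\sum_lv_lD(\bm u_l)\Big|\le
C\Big(\|\bm v\|_2\sqrt{\frac sm}+\|\bm v\|_\infty\frac{s\log m}{m}\Big).
\end{equation}
This is used twice. Both times the right side is at most
$C(\sqrt{BL/m}+BL/m+L\log m/m)$, which is at most $\alpha$ by \eqref{eq:m1} and
\eqref{eq:m2}.
\begin{enumerate}
\item[(i)] In each block, take an orthonormal basis of the subspace orthogonal
to $\bm x$, all $v_l=1$, and $s=2L$. This gives $|T_b|\le\alpha$ for inactive
$b$. For active $b$ it gives $|T_b-D(\bm d_b)|\le\alpha$, where $\bm d_b$ is
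$\bm x_b/\|\bm x_b\|_2$ padded with zeros.
\item[(ii)] In each inactive block, take the coordinate basis, let $\bm v$
range over the net of Lemma~\ref{le:net}, and set $s=2L+3B$. This gives
$\sum_{j\in\mathcal{B}_b}D_j^2\le4\alpha^2\le\alpha$.
\end{enumerate}
As $9^B\le e^{3B}$, each of (i) and (ii) holds for all blocks concerned, except
with probability $2ne^{-2L}\le1/m$.

Now drop the conditioning. For active $b$, the variables
$\psi_i^2(\bm a_i^\T\bm d_b)^2$ are nonnegative, with mean
$1+2\|\bm x_b\|_2^2\ge1+8\alpha$ and second moment at most $\E g^8=105$. Their
average is $D(\bm d_b)+\hat r^2$. By Lemma~\ref{le:tail}(b), it is at least
$1+7\alpha$ for all active $b$, except with probability
$ke^{-m\alpha^2/210}\le1/m$. Together with \eqref{eq:psi} and (i), this gives
$T_b\ge5\alpha$.

Outside events of total probability $6/m$, the quantity \eqref{eq:score} is
therefore at least $10(1-\alpha)\alpha>7\alpha$ on active blocks, and at most
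$2(1+\alpha)\alpha+\alpha<4\alpha$ on inactive ones. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

\emph{The gradient as a weighted covariance.}
Let $\bm z\in\mathcal{M}_B^k$, $\bm h:=\bm z-\bm x$, and
$y_i:=\bm a_i^\T\bm h$. Almost surely all $\psi_i$ are positive. The residual
\[
\xi_i:=\bm a_i^\T\bm z-\psi_i\,\sgn(\bm a_i^\T\bm z)
=\sgn(\bm a_i^\T\bm z)\big(|\bm a_i^\T\bm z|-|\bm a_i^\T\bm x|\big)
\]
satisfies $|\xi_i|\le|y_i|$. Set $\omega_i:=w_i(\bm z)\xi_i/y_i$, reading $0/0$
as $1$. Then
\begin{equation}\label{eq:secant}
\nabla\ell_{\rm rw}(\bm z)=\bm M(\bm\omega)\bm h,\qquad
\bm\omega\in[-1,1]^m .
\end{equation}
Moreover,
\begin{equation}\label{eq:close}
|\omega_i-w_i^*|\le2\min\{1,\ |y_i|/\psi_i\}.
\end{equation}
This is clear if $|y_i|\ge\psi_i$. Otherwise $\bm a_i^\T\bm z$ and
$\bm a_i^\T\bm x$ have the same sign, so $\xi_i=y_i$ and
$\omega_i=w_i(\bm z)$. With $q:=|\bm a_i^\T\bm z|/\psi_i$, one then has
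\[
|\omega_i-w_i^*|\le\Big|\frac{q}{q+\beta_i}-\frac1{1+\beta_i}\Big|
=\frac{\beta_i|q-1|}{(q+\beta_i)(1+\beta_i)}\le|q-1|=\frac{|y_i|}{\psi_i}.
\]

\emph{Contraction.}
Note that $\mu<3/(2\tau_w)$. Choose $\epsilon\in(0,1)$, depending only on
$\tau_w$ and the margin, such that $2|1-\mu\bar w|+24\mu\epsilon\le\rho$. Put
$\eta:=\epsilon^2/6$. By \eqref{eq:m1}, the following hold together with
probability at least $1-10e^{-cm}$:
\begin{itemize}
\item the conclusion of Lemma~\ref{le:cov} for $f_i\equiv w_i^*$, where
$\E\bm M(\bm w^*)=\bar w\bm I$;
\item $\|\bm M(\bm 1)\|_{(3k)}\le4$, by Lemma~\ref{le:cov} with $f_i\equiv1$
and tolerance $1/4$;
\item at most $\eta m$ indices have $\psi_i\le\eta$, by Lemma~\ref{le:tail} and
$P(|g|\le\eta)\le0.8\eta$.
\end{itemize}
None of these events depends on $\bm z$ or on the sign of $\bm x$.

Suppose $\|\bm h\|_2\le\eta^2$. By the Cauchy--Schwarz inequality,
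$\frac1m\sum_i|y_i|\le(\bm h^\T\bm M(\bm 1)\bm h)^{1/2}\le2\eta^2$. Summing
\eqref{eq:close} separately over $\psi_i\le\eta$ and $\psi_i>\eta$ gives
\[
\frac1m\|\bm\omega-\bm w^*\|_1\le2\eta+\frac2\eta\cdot2\eta^2=\epsilon^2 .
\]
Hence $\|\bm M(\bm\omega)-\bar w\bm I\|_{(3k)}\le12\epsilon$, and so
$\|\bm I-\mu\bm M(\bm\omega)\|_{(3k)}\le\rho/2$.

Let $\bm v:=\bm z-\mu\nabla\ell_{\rm rw}(\bm z)$,
$\bm z^+:=\mathcal{H}_k^B(\bm v)$, and $\bm h^+:=\bm z^+-\bm x$. The vectors
$\bm x,\bm z,\bm z^+$ together occupy at most $3k$ blocks. Expanding
$\|\bm z^+-\bm v\|_2^2\le\|\bm x-\bm v\|_2^2$ and using \eqref{eq:secant}
yields
\begin{equation}\label{eq:contract}
\|\bm h^+\|_2^2\le2(\bm h^+)^\T(\bm v-\bm x)
=2(\bm h^+)^\T\big(\bm I-\mu\bm M(\bm\omega)\big)\bm h
\le\rho\,\|\bm h^+\|_2\|\bm h\|_2 .
\end{equation}

\emph{Conclusion.}
Apply Theorem~\ref{th:init} with $\delta:=\min\{\delta_0,\eta^2\}$ to the
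sensing vectors restricted to the $kB$ coordinates of the active blocks. These
coordinates are deterministic, and $m\ge C_0kB$ by \eqref{eq:m1}. On the event
of Lemma~\ref{le:supp}, the resulting estimate is $\bm z^0$. Thus
$\|\bm z^0-\bm x\|_2\le\delta$ for one sign of $\bm x$, and \eqref{eq:main}
follows from \eqref{eq:contract} by induction. The failure probabilities add up
to at most $20e^{-c_1m}+6/m$.

It remains to see when \eqref{eq:m2} can be omitted. If $m\ge\log^2n$, then
$L\le2\sqrt m$, and \eqref{eq:m1} gives
\begin{equation}\label{eq:free}
kL\log m\le\sqrt{mL/C_1}\,\log m\le3m/\sqrt{C_1}.
\end{equation}
If $m<\log^2n$ and $kB\ge\log\log n$, then $\log m\le2kB$, so
$kL\log m\le2m/C_1$. In either case, \eqref{eq:m1} with a larger constant
implies \eqref{eq:m2}. \hfill$\square$

\section{Concluding Remarks}\label{sec:con}

The identity \eqref{eq:secant} puts the refinement stage of CRAF in the same
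form as its spectral stage, so that one lemma on weighted covariances serves
both. It also shows that the average weight at the solution, rather than the
floor $\tau_w$, sets the scale of the step size. These two stages need only
$m\ge Ck(B+\log N_B)$. The quadratic dependence on $k$, the lower bound on the
block norms, and condition \eqref{eq:m2} are used only to select the initial
support.

\section*{Appendix: Supporting Lemmas and the Counterexample}

The first lemma collects two scalar tail bounds. Part (a) is Bernstein's
inequality \cite[Sec.~2.8]{ver}. Part (b) is from \cite{mau}, and follows from
Chernoff's method and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

\begin{lemma}\label{le:tail}
(a) Let $Y_i$ be finitely many independent variables with
$\E e^{|Y_i|/4}\le2$. This includes indicators, and variables bounded in
absolute value by a squared standard normal. For real $v_i$ and $s>0$, with
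probability at least $1-2e^{-s}$,
\[
\Big|\sum_iv_i(Y_i-\E Y_i)\Big|\le
C\big(\|\bm v\|_2\sqrt s+\|\bm v\|_\infty s\big).
\]
In particular, an average of $m$ such variables is within $\epsilon\in(0,1]$ of
its mean with probability at least $1-2e^{-c\epsilon^2m}$. Here $c,C$ are
absolute.

(b) If $Y_1,\ldots,Y_m\ge0$ are i.i.d.\ with $\E Y_1^2\le V$, then for $s>0$,
$P\big(\frac1m\sum_iY_i\le\E Y_1-s\big)\le e^{-ms^2/(2V)}$.
\end{lemma}

The second lemma records the standard properties of a $1/4$-net
\cite[Secs.~4.2 and 4.4]{ver}.

\begin{lemma}\label{le:net}
The unit sphere of $\mathbb{R}^d$ contains a set $\mathcal{U}$ of at most $9^d$
points such that, for every vector $\bm y$ and symmetric matrix $\bm X$,
\[
\|\bm y\|_2\le2\max_{\bm u\in\mathcal{U}}|\bm u^\T\bm y|,\qquad
\|\bm X\|_2\le2\max_{\bm u\in\mathcal{U}}|\bm u^\T\bm X\bm u| .
\]
\end{lemma}

The last argument is not needed for Theorem~\ref{th:main}. It only shows that
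condition \eqref{eq:m2} cannot be removed.

\begin{proof}[Proof of Proposition \ref{pr:lower}]
The hypotheses give $m\to\infty$ and $kB=o(\log m)$. By \eqref{eq:free} with
$C_1=1$, they also force $m<\log^2n$ eventually. Hence $L\le2\log n$,
$kB=o(\log\log n)$, and $k\log m\log n/m\to\infty$. Put $s:=m^{-1/4}$, so that
$kBs\to0$ and $kB/(ms^2)\to0$. Each random assertion below holds with
probability tending to one. To begin with, $\hat r^2\in[1/2,2]$ and
$\sum_i\psi_i^4\le13m$.

Each $D_j$ has mean $2x_j^2$ and variance $O(1/m)$. By Chebyshev's inequality,
$|D_j-2x_j^2|\le s$ for all $kB$ coordinates of the active blocks. Every active
block thus has $\sum_{j\in\mathcal{B}_b}|D_j|\le4/k+Bs\le5/k$, and its value in
\eqref{eq:score} is at most $45/k$.

Let $i_*$ maximize $\psi_i$. Since $P(g^2\ge\log y)\ge y^{-2/3}$ for large $y$,
one has $\psi_{i_*}^2\ge\log m$. The entries of inactive blocks are independent
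of the magnitudes. So the number of inactive blocks whose first coordinate $j$
satisfies $a_{i_*,j}^2\ge\log n$ is binomial, with mean at least
$(N_B-k)n^{-2/3}=n^{1/3-o(1)}$. There are therefore at least $k$ such blocks.
Select the first $k$.

Given the magnitudes and $\bm a_{i_*}$, the entries of the other rows in the
selected blocks are independent standard normals. Their contribution to each
$D_j$ is centered, with variance at most $26/m$. By Chebyshev's inequality, it
is at least $-s$ for all $kB$ selected coordinates. Every selected block thus
satisfies
\[
kT_b\ge\frac{k\log m\,(\log n-B)}{m}-kBs\longrightarrow\infty .
\]
Its value in \eqref{eq:score} is at least $T_b$, which eventually exceeds
$45/k$. Hence $k$ inactive blocks outscore every active block.
\end{proof}

\end{document}
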